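# Sharp Measurement-Time Thresholds for Exact and Partial Matching in Single-Cell Perturbation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicting a cell's response to an intervention requires pairing cells measured before the intervention with cells measured after it. Jafari, Shakeri and Daneshmand (2026) showed that $n$ cells can be paired in polynomial time when the measurement time is below $\sqrt{(1-\delta)/(2nL^2)}$. Here $\delta$ is a restricted isometry constant and $L$ bounds the speed of the dynamics. We determine the sharp thresholds for this problem. They are the times $\Delta_k=\sqrt{(1-\delta)(1-1/k)}/L$, and none depends on $n$. For linear transitions, matching is polynomial before $\Delta_2$ and NP-hard after it. For invertible linear transitions, the change occurs at $\Delta_3$. For linear transitions in logarithmic dimension, polynomial time ends at $\Delta_\infty$, assuming the Exponential Time Hypothesis. We also settle partial recovery. Between $\Delta_k$ and $\Delta_{k+1}$, an efficient algorithm matches $n/k$ cells correctly in expectation. Reaching $n/k+n^{\varepsilon}$ would imply NP = RP, even when the transition is linear and the data determine the matching uniquely.

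## 1. Introduction

Many experiments observe a population before and after an intervention without recording which individual is which. Single-cell assays are a leading example. To learn the response to a drug from such data, one must infer a correspondence together with a transition map.

Jafari et al. (2026) proposed that the time between measurements controls the difficulty of this task. Their main result, Theorem 4.5, gives polynomial-time recovery for
$$t<\Delta:=\sqrt{\frac{1-\delta}{2nL^2}}$$
and states NP-hardness for $t>\Delta$. It leaves two issues open. First, the guaranteed window vanishes as the number of cells grows, and the authors conjecture that this dependence can be removed. Second, their reduction does not involve $t$, and its instances are not shown to satisfy the isometry or speed assumptions. It therefore does not locate the onset of hardness.

**We prove matching algorithms and lower bounds under both assumptions. The critical time is $\sqrt n\,\Delta$ for linear transitions, $\sqrt{4n/3}\,\Delta$ for invertible linear transitions, and $\sqrt{2n}\,\Delta$ for linear transitions in logarithmic dimension.** In unrestricted dimension, the recoverable fraction of cells then decreases in explicit steps (Table 1).

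*Table 1.* Optimal worst-case fraction of cells matched in polynomial time, as $n\to\infty$. The fractions for linear transitions refer to instances with a unique answer, and their optimality assumes NP ≠ RP. The last entry concerns exact matching and assumes the Exponential Time Hypothesis.

| Time | Arbitrary | Linear | Invertible linear | Linear, $d=O(\log n)$ |
|---|---|---|---|---|
| $t<\Delta_2$ | 1 | 1 | 1 | 1 |
| $\Delta_2<t<\Delta_3$ | 1/2 | 1/2 | 1 | 1 |
| $\Delta_k<t<\Delta_{k+1}$, $k\ge3$ | $1/k$ | $1/k$ | $1/k$ | 1 |
| $t>\Delta_\infty$ | 0 | 0 | 0 | superpolynomial |

## 2. Related Work

Three lines of work bear on our results: (1) matching and regression with unknown correspondence, (2) isomorphism with lists, and (3) approximation of NP witnesses.

**(1) Unknown Correspondence.** Pananjady et al. (2016) proved NP-hardness of regression with an unknown permutation, and Jafari et al. (2026) reduce from that problem. Hsu et al. (2017) gave algorithms for fixed dimension and for Gaussian designs. Statistical matching guarantees are known under random noise (Kunisky & Niles-Weed, 2022), unknown scalar affine maps (Galstyan et al., 2026), and unknown rotations (Niu et al., 2026). Li et al. (2026) obtain minimax rates for transport over short time gaps. Our setting has worst-case states and worst-case motion of bounded speed. We use the standard invariance of the row-space projector under invertible linear maps, as in Kolpakov & Werman (2023).

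**(2) Isomorphism with Lists.** Lubiw (1981) showed that graph isomorphism is NP-complete when each vertex has a list of allowed images. Klavík et al. (2016) solve lists of size two by 2-SAT and prove hardness for lists of size three. We borrow both their use of 2-SAT and their gadget of single-coordinate flips on a cube. Our bound on list sizes is the classical packing argument of Rankin (1955).

**(3) Approximating Witnesses.** Feige et al. (2000) and Sheldon & Young (2013) study the hardness of approximating an NP witness in Hamming distance. Our partial-recovery bound adapts their padding and candidate-elimination ideas, with prefix pruning as in Ogihara (1995).

**Challenge.** In list isomorphism, a reduction may prescribe the lists and the graphs separately. Here the lists are Euclidean balls, their centers must be a linear image of the initial states, and those states must be almost orthogonal. A sharp threshold requires meeting all three conditions at radii arbitrarily close to the packing bound. Lemma C.1 and the constructions following it do this for every $\delta$.

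## 3. Problem Statement

We observe rational matrices $X,Y\in\mathbb Q^{d\times n}$. Their columns are the initial states $x_j$, called *sources*, and the final states $y_i$, called *targets*. They satisfy
$$y_i=F_t(x_{\sigma(i)}),\qquad i\in[n].$$
The permutation $\sigma$ and the transition $(F_s)_{0\le s\le t}$ are unknown, and $F_0$ is the identity. The transition is *linear* if every $F_s$ is linear, and *invertible linear* if $F_t$ is also invertible.

Throughout, $\delta\in(0,1)$ and $L,t>0$ are known, fixed rational numbers. Thus each lower bound holds at every individual parameter value in its stated range. Running times are measured in the bit length of $(X,Y)$.

## 4. Computational Complexity Analysis

### 4.1. Assumptions

We use the two assumptions of Jafari et al. (2026).

**Assumption 4.1** (Lipschitz transition). *For all $s,s'\in[0,t]$ and all $x\in\Omega:=\operatorname{conv}\{x_1,\dots,x_n\}$,*
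$$\|F_s(x)-F_{s'}(x)\|\le L|s-s'|.$$

We specify the domain because the identity is the only linear transition satisfying this bound on all of $\mathbb R^d$. Our algorithms use the bound only at the sources. Conversely, a transition on $\Omega$ extends to $\mathbb R^d$ with the same $L$ by $x\mapsto x+F_s(p(x))-p(x)$, where $p$ is the nearest-point map onto $\Omega$.

**Assumption 4.2** (Restricted isometry). *Every $2$-sparse vector $v$ satisfies*
$$(1-\delta)\|v\|^2\le\|Xv\|^2\le(1+\delta)\|v\|^2.$$

**Consistency.** The *list* of target $i$ is $\Lambda_i=\{j:\|y_i-x_j\|\le Lt\}$. It contains $\sigma(i)$. For a permutation $\pi$, let $X_\pi$ have columns $x_{\pi(1)},\dots,x_{\pi(n)}$. Call $\pi$ *consistent* if
$$\pi(i)\in\Lambda_i\ \text{ for all } i,\qquad Y=WX_\pi\ \text{ for some matrix } W.$$
These are exactly the matchings generated by linear transitions obeying Assumption 4.1, as the path $F_s=I+(s/t)(W-I)$ shows. A linear instance is *identifiable* if it has exactly one consistent matching, which must then be $\sigma$.

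### 4.2. Sharp Rates for Perturbation Analysis

Define
$$\Delta_k:=\frac1L\sqrt{(1-\delta)\Big(1-\frac1k\Big)},\qquad \Delta_\infty:=\frac{\sqrt{1-\delta}}{L}.$$

**Theorem 4.3** (Exact recovery). *Under Assumptions 4.1 and 4.2 there are three regimes.*

- ***Trackable regime** ($t<\Delta_2$). For every transition, $x_{\sigma(i)}$ is the unique source nearest to $y_i$.*
- ***Model-dependent regime** ($\Delta_2<t<\Delta_3$). For invertible linear transitions, one can find a consistent matching and decide identifiability in polynomial time. For general linear transitions, finding a consistent matching is NP-hard.*
- ***Untrackable regime** ($t>\Delta_3$). Finding a consistent matching is NP-hard even if $F_s$ is linear and invertible for every $s\in[0,t]$.*

*Appendices A and B prove the positive statements. Appendix C proves hardness.*

The first regime is elementary. Since $\Delta_2=\sqrt n\,\Delta$, it proves the conjecture of Jafari et al. (2026). It also shows that, under the two assumptions, hardness cannot begin at $\Delta$ unless P = NP. The other two regimes identify where it does begin. The lower bounds also apply to computing the matrix of $F_t$, since that matrix yields a consistent matching.

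Past the threshold, one may still hope to match most cells. Define the *score* of an estimate $\hat\sigma:[n]\to[n]$ as $|\{i:\hat\sigma(i)=\sigma(i)\}|$. Call a randomized algorithm *efficient* if its expected running time is polynomial.

**Theorem 4.4** (Partial recovery). *Fix an integer $k\ge2$ and $\varepsilon>0$. Under Assumptions 4.1 and 4.2:*

- *(a) If $t<\Delta_{k+1}$, an efficient algorithm returns a permutation with expected score at least $n/k$, for every transition.*
- *(b) If $t>\Delta_k$ and $k$ divides $n$, no estimator guarantees expected score above $n/k$ for every transition, whatever its running time.*
- *(c) If $t>\Delta_k$ and NP ≠ RP, no efficient algorithm has expected score at least $n/k+n^\varepsilon$ on all sufficiently large identifiable linear instances. For $k\ge3$, this holds even if every $F_s$ is invertible.*

*See Appendix A for (a) and (b), and Appendix D for (c).*

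In part (c), the data determine every pair, so the obstruction is purely computational. For invertible linear dynamics, the recoverable fraction falls directly from $1$ to $1/3$ at $\Delta_3$.

## 5. Model Complexity Analysis

Two properties of a linear model extend the trackable window: small loss of rank and small dimension. Assumptions 4.1 and 4.2 remain in force.

### 5.1. An exact solver for transitions that preserve rank

Let $P^X$ and $P^Y$ be the orthogonal projectors onto the row spaces of $X$ and $Y$. An invertible transition preserves these projectors up to relabeling. This removes $W$ from the problem and leaves constraints on pairs of cells.

---

**Algorithm 1** Matching for invertible linear transitions, $t<\Delta_3$

1. Compute $P^X$, $P^Y$ and the lists $\Lambda_i$, each of size at most two.
2. Represent each choice $\pi(i)\in\Lambda_i$ by a Boolean variable.
3. Require $P^X_{\pi(i)\pi(j)}=P^Y_{ij}$ for all $i,j$, and $\pi(i)\ne\pi(j)$ for $i\neq j$.
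4. Solve the resulting 2-SAT formula, then solve $Y=WX_\pi$ for $W$.

---

The method extends to transitions that collapse a bounded number of directions.

**Theorem 5.1.** *Let the transition be linear, let $t<\Delta_3$, and put $c=\operatorname{rank}X-\operatorname{rank}Y$. One can find a consistent matching and decide identifiability in time $(2n)^c$ times a polynomial.*

*The proof appears in Appendix B.*

### 5.2. The threshold in logarithmic dimension

Restricted isometry is already possible with $d=O(\log n)$ features. In that regime, tractability continues past every finite $\Delta_k$. We use the Exponential Time Hypothesis (ETH) in the form that 3-SAT on $N$ variables has no $2^{o(N)}$-time algorithm (Impagliazzo & Paturi, 2001).

**Theorem 5.2.** *Consider linear transitions, possibly singular.*

- ***Trackable regime** ($t<\Delta_\infty$). Choose $k$ with $t<\Delta_{k+1}$. A consistent matching can be found in time $k^d$ times a polynomial. This is polynomial when $d=O(\log n)$.*
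- ***Untrackable regime** ($t>\Delta_\infty$). There is a constant $C=C(\delta,Lt)$ such that, under ETH, no algorithm finds a consistent matching in time $n^{o(\log\log n)}$ on instances with $d\le C\log n$ and entries of $O(\log n)$ bits.*

*The proof appears in Appendix E.*

## 6. Alternative Views

**Geometry-first view.** One can match cells using distances alone and fit a model afterwards. Before $\Delta_2$ this is exact. In particular, the first assignment step of the LAOT algorithm of Jafari et al. (2026) succeeds there, because $\sigma$ minimizes each term of the assignment cost. After $\Delta_3$, distances alone again attain the optimal worst-case fraction in unrestricted dimension.

**Model-first view.** One can instead use the structure of the transition to resolve ambiguous pairs. Invertibility raises the recoverable fraction from $1/2$ to $1$ between $\Delta_2$ and $\Delta_3$. In logarithmic dimension, linearity gives exact recovery of identifiable instances up to $\Delta_\infty$.

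## 7. Discussion and Limitations

The results concern the noiseless, balanced model, and the lower bounds are worst-case. They do not assert that typical biological data are hard. The lower bounds require $t$ strictly above the relevant threshold, so we do not settle the endpoints. The hard instances of Theorem 5.2 use singular maps and repeated targets, and that theorem makes no claim about identifiable instances after $\Delta_\infty$.

Theorem B.1 of Jafari et al. (2026) uses a different speed condition, $\|W-I\|_2\le Lt$, and gives recovery for $t<\Delta_2/\|X\|_F$. Appendix A extends this to $t<\Delta_2$, a gain of $\|X\|_F\ge\sqrt{n(1-\delta)}$. We claim sharpness only under Assumption 4.1, the condition in their main theorem.

## A. Proofs of the Geometric Guarantees

**Lemma A.1.** *For $k\geq1$, a closed ball of squared radius $r^2<(1-\delta)k/(k+1)$ contains at most $k$ sources. In particular, $|\Lambda_i|\le k$ when $t<\Delta_{k+1}$.*

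*Proof.* Assumption 4.2 gives $\|x_j-x_l\|^2\ge2(1-\delta)$ for $j\ne l$. Suppose a ball centered at $y$ contains $k+1$ sources. Their centroid minimizes the sum of squared distances to them. Summing over these sources,
$$(k+1)r^2\ge\sum_j\|x_j-y\|^2\ge\frac1{k+1}\sum_{j<l}\|x_j-x_l\|^2\ge k(1-\delta),$$
a contradiction. ∎

**Trackable regime of Theorem 4.3.** Taking $k=1$ gives $\Lambda_i=\{\sigma(i)\}$. ∎

**Theorem 4.4(a).** Consider the doubly stochastic matrices whose $i$th row is supported on $\Lambda_i$ for every $i$. This polytope contains the permutation matrix of $\sigma$. Let $D$ be its point of least Frobenius norm. It can be computed exactly in polynomial time by rational convex quadratic programming (Kozlov et al., 1980). First-order optimality and Cauchy–Schwarz in each row give
$$\sum_iD_{i,\sigma(i)}\ge\|D\|_F^2\ge n/k.$$
Write $D$ as a convex combination of at most $n^2$ permutation matrices by Birkhoff's algorithm, and sample from that combination. The expected score is the left-hand side. ∎

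**Theorem 4.4(b).** Take $n$ unit vectors with all pairwise inner products $\delta$. They are linearly independent, and can be given rational coordinates as in Lemma C.1. Divide them into groups of size $k$. Each lies at distance $L\Delta_k$ from the centroid $\bar x_i$ of its group.

Put $y_i=\bar x_i+\eta(x_i-\bar x_i)$ for a small rational $\eta>0$. Every permutation preserving the groups then respects the lists, and is consistent by linear independence. All these permutations give the same data. If $\sigma$ is uniform among them, every estimator has expected score at most $n/k$. ∎

**The operator-norm condition.** If $\|W-I\|_2\le Lt$, then $j=\sigma(i)$ satisfies $\|y_i-x_j\|\le Lt\|x_j\|$. Suppose a second index $l$ does too. Then
$$\|x_j-x_l\|^2\le 2L^2t^2(\|x_j\|^2+\|x_l\|^2)=L^2t^2(\|x_j-x_l\|^2+\|x_j+x_l\|^2).$$
Since $\|x_j-x_l\|^2\ge2(1-\delta)$ and $\|x_j+x_l\|^2\le2(1+\delta)$, this forces $t\ge\Delta_2$. So for $t<\Delta_2$ the inequality identifies $\sigma(i)$. ∎

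## B. Proof of Theorem 5.1 (Small Rank Loss)

**A rank criterion.** For a permutation $\pi$, define
$$Q_{ij}=P^X_{\pi(i)\pi(j)}-P^Y_{ij}.$$
The first term is the projector onto $\operatorname{row}(X_\pi)$. The equation $Y=WX_\pi$ is solvable exactly when $\operatorname{row}(Y)\subseteq\operatorname{row}(X_\pi)$. We claim this is equivalent to $\operatorname{rank}Q=c$.

If the inclusion holds, $Q$ is an orthogonal projector of rank $c$. Conversely, we always have
$$\operatorname{row}(X_\pi)\subseteq\operatorname{row}(Y)+\operatorname{range}(Q).$$
If $\operatorname{rank}Q=c$, the right side has dimension at most $\operatorname{rank}X$. The two sides are then equal, which gives the inclusion.

**Reduction to 2-SAT.** An orthogonal projector of rank $c$ has an invertible principal $c\times c$ submatrix. Enumerate the sets $J\subseteq[n]$ of size $c$ and the injective choices of $\pi(j)\in\Lambda_j$ for $j\in J$. By Lemma A.1 there are at most $(2n)^c$ cases. Discard those with $Q_{JJ}$ singular. In each remaining case, the Schur complement formula shows that $\operatorname{rank}Q=c$ exactly when
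$$Q_{ij}=Q_{iJ}Q_{JJ}^{-1}Q_{Jj}\qquad(i,j\notin J).$$
For $c=0$ the right side is zero, which gives Algorithm 1.

Each equation involves only the undetermined values $\pi(i)$ and $\pi(j)$, and so does each injectivity constraint. Every value has at most two options. The constraints therefore form a 2-SAT formula with $O(n^2)$ clauses, solvable in linear time (Aspvall et al., 1979).

Once a consistent $\pi$ is found, repeat the search for each $i$ with $\pi(i)$ removed from $\Lambda_i$. The instance is identifiable exactly when all $n$ searches fail. ∎

## C. Proof of Hardness in Theorem 4.3

Fix $k\ge2$ and $t>\Delta_k$. Choose a rational $\gamma\ge0$ such that
$$1-\frac1k<\theta:=\frac{L^2t^2-\gamma^2}{1-\delta}<1-\frac1{k+1}.$$
Then choose a rational $\eta$ with
$$0<\eta<\frac1{k+1},\qquad \sqrt{1-1/k}+2\eta<\sqrt\theta. \tag{1}$$

**Proof idea.** We store a combinatorial problem in the linear dependencies among the sources. Spreading each dependency over several copies makes the sources almost orthogonal. Each target is placed near the centroid of its $k$ candidates.

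### C.1. Realizing constraints under restricted isometry

Regard vectors in $\mathbb R^E$ as functions on a finite set $E$. A *template* consists of:

- a rational subspace $K\subseteq\mathbb R^E$ orthogonal to the all-ones vector $\mathbf 1$;
- a rational $E\times E$ matrix $M$ whose columns sum to one;
- sets $S_i\subseteq E$ of size $k$, with $\|Me_i-e_j\|^2<\theta$ for all $j\in S_i$.

For a permutation $\pi$ of $E$, put $A_\pi v=M(v\circ\pi)$, so that $A_\pi e_{\pi(i)}=Me_i$. Call $\pi$ a *solution* if $\pi(i)\in S_i$ for all $i$ and $A_\pi K\subseteq K$.

**Lemma C.1.** *Let $R=\lceil1/\delta\rceil$. From a template one can compute in polynomial time rational matrices $X,Y$, with columns indexed by $[R]\times E$, such that $X$ has restricted isometry constant exactly $\delta$ and:*

1. *Every consistent matching has the form $(a,i)\mapsto(a,\pi_a(i))$, where each $\pi_a$ is a solution.*
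2. *For every solution $\pi$, the matching $(a,i)\mapsto(a,\pi(i))$ is consistent.*
3. *If all eigenvalues of $A_\pi$ are real and nonzero, that matching is generated by a linear transition obeying Assumption 4.1 with every $F_s$ invertible.*

*Proof.* **Construction.** Let $f_1,\dots,f_R$ be the standard basis of $\mathbb R^R$, and set
$$u_a=\sqrt{R/(R-1)}\,(f_a-\mathbf 1/R).$$
These unit vectors have pairwise inner products $-1/(R-1)$. Up to scaling, their only linear dependency is $\sum_au_a=0$. Let $P$ be the orthogonal projector onto $K$, and define
$$T_av=\Big(\sqrt\delta\,(\mathbf 1^\top v)f_a,\ \ \sqrt{1-\delta}\,f_a\otimes(I-P)v,\ \ \sqrt{1-\delta}\,u_a\otimes Pv\Big),$$
$$x_{a,j}=(T_ae_j,0),\qquad y_{a,i}=(T_aMe_i,\gamma).$$

Each of the three blocks of $T_a$ is a rational matrix times the square root of a fixed positive rational $q$. By Lagrange's four-square theorem, some vector in $\mathbb Q^4$ has squared norm $q$. Tensoring with that vector in place of multiplying by $\sqrt q$ makes the coordinates rational and preserves all inner products. Finally, double the dimension by appending zeros. The extra coordinates are used only for item 3.

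**Restricted isometry.** For $a\ne b$,
$$\langle T_av,T_aw\rangle=\delta(\mathbf 1^\top v)(\mathbf 1^\top w)+(1-\delta)v^\top w,\qquad \langle T_av,T_bw\rangle=-\frac{1-\delta}{R-1}v^\top Pw. \tag{2}$$
So the sources are unit vectors. Distinct sources in one copy have inner product $\delta$. Sources in different copies have inner product at most $(1-\delta)/(R-1)\le\delta$ in absolute value. The restricted isometry constant is therefore $\delta$.

**Lists.** The index $(b,j)$ lies in $\Lambda_{(a,i)}$ exactly when
$$\|T_aMe_i-T_be_j\|^2\le(1-\delta)\theta.$$
Lemma A.1 allows at most $k$ such indices. For $b=a$, the left side equals $(1-\delta)\|Me_i-e_j\|^2$, by (2) and the column sums of $M$. Hence $\Lambda_{(a,i)}=\{a\}\times S_i$.

**Linear dependencies.** Suppose $\sum_aT_a\zeta_a=0$. The second block forces every $\zeta_a\in K$, and the third then forces them all to be equal. The converse holds because $K\perp\mathbf 1$. Thus
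$$\ker X=\{(\kappa,\dots,\kappa):\kappa\in K\}. \tag{3}$$

A matching $\rho$ respecting the lists is a tuple $(\pi_a)_a$ of permutations of $E$. The equation $Y=WX_\rho$ is solvable exactly when $\ker X_\rho\subseteq\ker Y$. By (3), $\ker X_\rho$ consists of the vectors $(\kappa\circ\pi_a)_a$ with $\kappa\in K$. The matrix $Y$ sends such a vector to $(\sum_aT_aA_{\pi_a}\kappa,\,0)$. By (3) again, this vanishes exactly when the vectors $A_{\pi_a}\kappa$ coincide and lie in $K$. Items 1 and 2 follow.

**An invertible path.** Let $V$ be the span of the sources. For a solution $\pi$, the operator $I_R\otimes A_\pi$ preserves $\ker X$. It therefore induces a map $W_0$ on $V$ whose eigenvalues are among those of $A_\pi$, with $W_0x_{a,\pi(i)}=(T_aMe_i,0)$.

Since $\ker X\perp\mathbf 1$, some linear functional $\ell$ on $V$ equals one on every source. Let $e_*\in V^\perp$ be the coordinate vector carrying $\gamma$. In the space before doubling, define $Wv=W_0v+\gamma\ell(v)e_*$ on $V$, and $W=I$ on $V^\perp$. Then $Wx_{a,\pi(i)}=y_{a,i}$. The map $W$ is block triangular, so its eigenvalues are real and nonzero.

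Identify the doubled space with the complexification of the original space. For $\lambda=s/t$ and $\xi>0$, set
$$F_s=(1-\lambda)I+\lambda W+\mathrm i\,\xi\lambda(1-\lambda)I.$$
The endpoints are $I$ and $W$. At intermediate times every eigenvalue has nonzero imaginary part. Hence every $F_s$ is invertible.

A source $x$ moves at speed at most $(\|Wx-x\|+\xi)/t$. The template inequalities are strict, so $\|Wx-x\|<Lt$, and the speed is at most $L$ for small $\xi$. Convexity extends this bound to $\Omega$. ∎

### C.2. Encoding circuits

For $r\ge3$, an *$r$-system* is a list of equations $v_1+\dots+v_r=1$, each in $r$ distinct $0/1$ variables. Equations may repeat. The system is *separated* if every variable occurs and no two variables occur in exactly the same equations. The next lemma is a standard encoding, included because we need both uniqueness and separation.

**Lemma C.2.** *For fixed $r\ge3$, a Boolean circuit can be converted in polynomial time into a separated $r$-system whose solutions correspond bijectively to the accepted inputs. Each wire is a variable taking its computed value, and some variable $z_1$ is always zero.*

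*Proof.* Begin with variables $u,z_1,\dots,z_r$ and the $r$ equations $u+\sum_{l\ne j}z_l=1$. Subtracting shows that the $z_l$ are equal. Since $r-1\ge2$, they are zero and $u=1$. Use the $z_l$ to pad all shorter equations below.

For each wire $a$, add $a+\bar a=1$ with a new variable $\bar a$. Encode a gate $c=\neg a$ by $a+c=1$. Encode $c=a\wedge b$ by
$$c+p+\bar a=1,\qquad c+q+\bar b=1,\qquad p+q+o=1,$$
with new variables $p,q,o$. These equations force $c=ab$ and determine $p,q,o$. For the output wire $a$, add $u+\bar a=1$.

Finally, for each variable $v$ introduced so far, other than $u$ and the $z_l$, add $v+v'=1$ with a new variable $v'$. The first $r$ equations distinguish $u,z_1,\dots,z_r$ from each other and from all other variables. The equation $v+v'=1$ distinguishes $v$ and $v'$ from the remaining variables. An earlier equation distinguishes $v$ from $v'$. ∎

### C.3. Two candidates: singular transitions

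Let $k=2$, and take a $3$-system. Let $E$ contain two elements $(v,+),(v,-)$ for each variable $v$. Both receive the set $S_{v,\pm}=\{(v,+),(v,-)\}$. Fix two distinct variables, named $1$ and $2$, and put
$$\psi_v=e_{v,+}-e_{v,-},\qquad h=e_{1,+}+e_{1,-}-e_{2,+}-e_{2,-}.$$
These vectors are orthogonal to each other and to $\mathbf 1$. For each equation $C$, let $\kappa_C=\sum_{v\in C}\psi_v-2\eta h$. Define
$$K=\operatorname{span}\{\kappa_C\},\qquad Me_{v,\pm}=\tfrac12(e_{v,+}+e_{v,-})\pm\eta h.$$
Since $\|h\|=2$, condition (1) shows that this is a template. Also $Mh=h$ and $M\psi_v=2\eta h$.

We have $h\notin K$. Indeed, suppose $h=\sum_C\alpha_C\kappa_C$. Summing the coefficients of the $\psi_v$ gives $3\sum_C\alpha_C=0$, while the coefficient of $h$ gives $-2\eta\sum_C\alpha_C=1$.

A permutation respecting the sets $S_i$ is described by bits $b_v$, where $b_v=1$ means that the pair of $v$ is swapped. For this permutation,
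$$A_\pi\kappa_C=M\Big(\sum_{v\in C}(1-2b_v)\psi_v-2\eta h\Big)=4\eta\Big(1-\sum_{v\in C}b_v\Big)h.$$
So the solutions of the template correspond bijectively to the solutions of the system.

### C.4. Three or more candidates: invertible transitions

Let $k\ge3$, and take a separated $k$-system. Let $E$ consist of the pairs $(C,g)$, where $C$ is an equation and $g\in\{\pm1\}^k$. Write $g^{(l)}$ for $g$ with its $l$th coordinate flipped. Define
$$S_{C,g}=\{(C,g^{(l)}):l\in[k]\},\qquad Me_{C,g}=\eta e_{C,g}+\frac{1-\eta}k\sum_{l=1}^ke_{C,g^{(l)}}.$$
For a variable $v$, let $\kappa_v(C,g)=g_l$ if $v$ is the $l$th variable of $C$, and let $\kappa_v(C,g)=0$ if $v\notin C$. These nonzero vectors are orthogonal to each other and to $\mathbf 1$. Let $K$ be their span.

The average of $k$ standard basis vectors lies at distance $\sqrt{1-1/k}$ from each of them. Each column of $M$ is within $2\eta$ of the corresponding average. By (1), we have a template.

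**The matrix $M$ is invertible.** On each cube, the characters $\prod_{l\in J}g_l$, for $J\subseteq[k]$, form an eigenbasis. Their eigenvalues are
$$\eta+(1-\eta)\frac{k-2|J|}k.$$
None vanishes, because $0<\eta<(1-\eta)/k$. Every $\kappa_v$ has the eigenvalue for $|J|=1$, so $MK=K$. Hence $A_\pi K\subseteq K$ exactly when the isometry $U:\kappa\mapsto\kappa\circ\pi$ preserves $K$.

**Every template solution comes from a solution of the system.** Let $\pi$ be a solution, and write $U\kappa_v=\sum_w\alpha_{wv}\kappa_w$. Since $\pi$ preserves each cube, $U\kappa_v$ vanishes on the cube of any equation $C$ not containing $v$. The restrictions of the $\kappa_w$, $w\in C$, to that cube are linearly independent. Thus $\alpha_{wv}\neq0$ only if every equation containing $w$ also contains $v$.

If $w\ne v$, separation then implies that $w$ has strictly fewer occurrences than $v$. Ordering the variables by number of occurrences therefore makes $U|_K$ triangular in an orthogonal basis. A triangular orthogonal matrix is diagonal. So $U\kappa_v=(1-2b_v)\kappa_v$ for some bits $b_v$.

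It follows that, on each cube, $\pi$ flips exactly the coordinates whose variables have $b_v=1$. The sets $S_{C,g}$ permit exactly one flip. Hence $b$ solves the system.

**The converse.** Given a solution $b$ of the system, perform these flips. The resulting permutation respects the sets $S_{C,g}$ and sends each $\kappa_v$ to $\pm\kappa_v$, so it solves the template. The correspondence is therefore bijective. This permutation also multiplies each character by a sign, so all eigenvalues of $A_\pi$ are real and nonzero.

### C.5. Completing the proof

Given a circuit, apply Lemma C.2. Use Section C.3 for the claim at $t>\Delta_2$, and Section C.4 with $k=3$ for the claim at $t>\Delta_3$. Then apply Lemma C.1.

If the circuit is satisfiable, the data come from a transition of the required class that obeys both assumptions. Every consistent matching yields an accepted input. Running a polynomial-time matching algorithm with a time limit and checking its output would therefore decide circuit satisfiability. ∎

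## D. Proof of Theorem 4.4(c) (Hardness of Partial Recovery)

Suppose an efficient algorithm has expected score at least $n/k+n^\varepsilon$ on the stated instances. Stop it after $n$ times its expected-time bound. By Markov's inequality, this loses at most one in expected score.

Valiant & Vazirani (1986) proved that NP = RP if a randomized polynomial-time algorithm finds, with probability at least $2/3$, the accepted input of every circuit that has exactly one. Let $\Gamma$ be such a circuit, with accepted input $w\in\{0,1\}^N$.

**Excluding one value.** Given a circuit $f:\{0,1\}^N\to[k]$, we show how to find a value different from $f(w)$.

Add wires $p_1,\dots,p_k$ to $\Gamma$, where $p_l$ indicates that $f$ has value $l$. Apply Lemma C.2 with $r=\max\{3,k\}$. Let $n_0$ be the number of cells that Appendix C would produce from this system. Before forming the template, enlarge the system as follows.

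- If $k\ge3$, append $B$ copies of $p_1+\dots+p_k=1$. The system stays separated. For each new target, give the candidate obtained by flipping coordinate $l$ the label $l$.
- If $k=2$, append $B$ equations $q+p_1+z_1=1$, each with a new variable $q$. These force $q=p_2$. For each new target, label the unswapped candidate $1$ and the swapped candidate $2$.

The enlarged system has exactly one solution. By Lemma C.1, the resulting instance is identifiable and belongs to the required class. It has $n=n_0+n_1$ cells, where $n_1=\Theta(B)$ and $n_1\ge B$. The true match of each of the $n_1$ new targets has label $f(w)$. Choose $B$ of polynomial size so that $n^\varepsilon\ge n_0+2$ and the assumed guarantee applies.

Let $Z_l$ count the new targets that the algorithm assigns to their candidate with label $l$. Then
$$\sum_lZ_l\le n_1,\qquad \mathbb EZ_{f(w)}\ge \frac nk+n^\varepsilon-1-n_0\ge\frac{n_1}k+1.$$
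Average each $Z_l$ over $O(n^2\log(kN))$ independent runs. By Hoeffding's inequality, the average for $f(w)$ exceeds $n_1/k$ with probability at least $1-1/(3kN)$. The smallest average is always at most $n_1/k$. Its label therefore differs from $f(w)$ with at least that probability.

**Recovering the input.** Maintain a set of equal-length strings that contains a prefix of $w$, starting with the empty string. Extend every string by both bits. While at least $k$ strings remain, choose $k$ of them, $s_1,\dots,s_k$. Let $f$ equal $l$ on inputs beginning with $s_l$, and equal $1$ on all other inputs. Find $l\ne f(w)$ and delete $s_l$, which cannot be a prefix of $w$. Then continue to the next length.

There are at most $kN$ deletions, so all are correct with probability at least $2/3$. At length $N$, evaluate $\Gamma$ on the fewer than $k$ survivors. This finds $w$, and hence NP = RP. ∎

## E. Proof of Theorem 5.2 (Logarithmic Dimension)

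### E.1. Trackable regime

Maintain a subspace $V$, a linear map $W$ on $V$, and a matching of all sources in $V$ to distinct targets. The matching must agree with $W$ and respect the lists. Start with $V=\{0\}$, which contains no source.

Suppose $m>0$ sources remain. The $m$ unused targets have at most $km$ list entries in total, by Lemma A.1. So some remaining source $x_j$ occurs in at most $k$ of their lists. Branch over those targets $y_i$, add $x_j$ to $V$, and set $Wx_j=y_i$. Match every other source $x_l$ that has entered $V$ to an unused target equal to $Wx_l$. Abandon the branch if there is no such target or if $\|Wx_l-x_l\|>Lt$.

Every completed branch gives a consistent matching. To see that some branch completes, suppose $W$ agrees with $F_t$ on $V$. The unused targets then equal, as a multiset, the images under $F_t$ of the remaining sources. One branch therefore sets $Wx_j=F_t(x_j)$, passes all checks, and preserves the agreement.

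Each step increases $\dim V$, so there are at most $k^d$ leaves. Each node needs only Gaussian elimination on input columns. ∎

### E.2. Untrackable regime

We first compress a formula by grouping variables and guessing a histogram, an idea also used for graph embedding lower bounds (Cygan et al., 2017). We then add coordinates that enforce restricted isometry and that every consistent map must annihilate.

**Compressing the formula.** Take a 3-CNF formula with $N$ variables, $N$ large, and $q\le8N^3$ clauses. Put
$$b=\lfloor\tfrac14\log_2N\rfloor,\qquad H=2^b,\qquad m=\lceil N/b\rceil.$$
Encode an assignment by digits $w_1,\dots,w_m\in\{0,\dots,H-1\}$, and set $w_0=1$. A clause $C$ reads bits from digits $w_i,w_j,w_l$, which need not be distinct. Let its *type* $\tau\in[8b^3]$ record the three bit positions and signs. Define
$$z_C=e_i+He_j+H^2e_l+H^3\tau e_0\in\mathbb Z^{m+1}.$$
The integer $\langle w,z_C\rangle\ge H^3$ determines the three digits and the type. Call an integer *good* if it encodes digits and a type for which the clause is satisfied.

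Form a sequence $z_1,\dots,z_{n_1}$ with $n_1=\operatorname{poly}(N)$. It contains each $z_C$ once, each of $e_1,\dots,e_m$ exactly $q+1$ times, and enough copies of $e_0$ to form a strict majority.

A *guess* is a multiset $\{\nu_1,\dots,\nu_{n_1}\}$ in which $q$ entries are good, the others lie in $\{0,\dots,H-1\}$, and a strict majority equal $1$. All entries are below $9b^3H^3$, and $H^3\le N^{3/4}$. So there are at most $(n_1+1)^{9b^3H^3}=2^{o(N)}$ guesses.

**Claim.** The formula is satisfiable exactly when some guess equals the multiset $\{\langle w,z_j\rangle\}_{j\le n_1}$ for some $w\in\mathbb R^{m+1}$.

A satisfying assignment gives such a guess. Conversely, suppose $w$ realizes a guess. The majority condition forces $w_0=1$. Each other $w_i$ occurs more than $q$ times, so it is not good and must be a digit. Each $\langle w,z_C\rangle$ is then at least $H^3$, so it is good. Thus every clause is satisfied, which proves the claim.

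**Almost orthogonal tags.** Since $t>\Delta_\infty$, we can choose positive rationals $\alpha,\beta$ with
$$\alpha^2+\beta^2=1,\qquad \sqrt{1-\delta}<\beta<\min\{1,Lt\}.$$
Put $\mu=(\delta-\alpha^2)/2>0$. Let $D$ be the least perfect square with $D\ge m$, and set $n=2^{\lfloor\mu^2D/2\rfloor-3}$.

Choose tags $g_1,\dots,g_n\in\{\pm D^{-1/2}\}^D$ greedily, in the manner of Gilbert and Varshamov, subject to two conditions:

- distinct tags satisfy $|\langle g_i,g_j\rangle|\le\mu$;
- when the sequence is cut into consecutive batches of $D+1$ tags, each batch is affinely independent.

By Hoeffding's inequality, the first condition excludes at most a fraction $2ne^{-\mu^2D/2}\le1/4$ of the cube at each step. The second excludes at most half, since a hyperplane contains at most half the vertices. The construction therefore succeeds in time $2^{O(D)}$.

**The instance.** Fix a guess, and set $z_j=0$ and $\nu_j=0$ for $n_1<j\le n$. Define
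$$x_j=(\alpha,\ \beta g_j,\ \eta z_j),\qquad y_j=(\alpha,\ 0,\ \eta^2\nu_je_0).$$
Here $\eta=1/\operatorname{poly}(N)$ is chosen so that
$$\eta^2\max_j\|z_j\|^2\le\mu/2,\qquad \beta+\eta\max_j\|z_j\|+\eta^2\max_j\nu_j\le Lt.$$
The Gram matrix of $X$ has diagonal entries within $\mu/2$ of one. Its other entries have absolute value at most $\alpha^2+3\mu/2$. Since $\alpha^2+2\mu=\delta$, Assumption 4.2 holds. Every list equals $[n]$. The dimension is $D+m+2=O(\log n)$, and the entries have $O(\log N)$ bits.

**Correctness.** If $w$ realizes the guess, the linear map
$$(\xi_0,\xi_1,\xi_2)\mapsto(\xi_0,\ 0,\ \eta\langle w,\xi_2\rangle e_0)$$
gives a consistent matching.

Conversely, suppose $Y=WX_\pi$, and put $o=(\alpha,0,0)$. At most $n_1$ sources have $z_j\ne0$, and at most $n_1$ have $Wx_j\ne o$. For large $N$ there are more than $2n_1$ complete batches, so some batch contains neither kind. Affine independence of its tags gives $W(\alpha,\xi,0)=o$ for all $\xi\in\mathbb R^D$. Hence
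$$Wx_j=o+\eta W(0,0,z_j)\qquad\text{for every } j.$$
For $j>n_1$ we have $Wx_j=o=y_j$. The first $n_1$ images therefore equal the first $n_1$ targets as multisets. Define $w$ by letting $\eta\langle w,z\rangle$ be the $e_0$-coordinate in the last block of $W(0,0,z)$. Then $w$ realizes the guess.

**Running time.** Suppose a consistent matching could be found in time $n^{o(\log\log n)}$. Since $D=\Theta(N/\log N)$, this time is $2^{o(D\log D)}=2^{o(N)}$. Run the algorithm with this time limit on every guess, and check each output for consistency. By the claim, this decides 3-SAT in time $2^{o(N)}$, contradicting ETH. ∎
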